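# Sharp Worst-Case Schedule Laws for the SGD and Adam SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic differential equations (SDEs) are used to explain how a learning-rate (LR) schedule affects the training of large models. Xie et al. (2024) bounded the averaged squared gradient norm for SDE models of SGD and Adam on smooth non-convex objectives. Their Adam bound requires bounded gradients and grows like $\epsilon^{-7/2}$ in the regularizer $\epsilon$. We remove the gradient assumption, reduce the dependence to $\epsilon^{-1/4}$, and prove that this exponent is optimal. Our bound is an explicit functional of the schedule, in which noise is weighted by the LR area still to come. In high dimension, under explicit conditions on the parameters, this functional equals the worst case up to constants for each individual schedule. For SGD we determine the worst case exactly.

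## 1. Introduction

The LR schedule of a large language model is usually chosen before training begins, and a poor choice is expensive to correct. This has motivated laws that predict the outcome of training from a few integrals of the schedule. The Opt-Laws of Xie et al. (2024) take their convergence features from two SDE bounds, one for SGD and one for Adam.

An upper bound describes the effect of a schedule only as far as it is tight, and these two bounds come without lower bounds. The Adam bound also assumes a globally Lipschitz objective, which excludes quadratics. Its coefficients are of order $\epsilon^{-3}$ and $\epsilon^{-7/2}$, where $\epsilon$ is the very small constant added to the second moment.

We determine the worst-case behavior of the same two SDEs under the same convergence criterion. Our contributions are the following.

- **An exact law for SGD.** Theorem 1 gives the worst case, with its constant, for every schedule and dimension.
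- **A stronger bound for Adam.** Theorem 2 needs no gradient bound and covers a wider range of momentum parameters. Both of its coefficients are of order $\epsilon^{-1/4}$.
- **Matching lower bounds.** Theorem 3 shows that the initial-gap term is tight already in dimension five, and that the whole bound is tight in high dimension. The instances use the standard zero initialization of the moments.

**Roadmap.** Sec. 2 discusses earlier work. Sec. 3 states the upper bounds and Sec. 4 the lower bounds. Appendix A contains the proofs, and Appendix B describes their scope.

## 2. Related Work

### 2.1 Schedule-Aware Scaling Laws

Tissue et al. (2024) and Luo et al. (2025) fit loss curves with functionals of the schedule. B. Li et al. (2026) derive optimal schedules under functional scaling laws. Condat and Richtárik (2026) prove exact last-iterate bounds for convex proximal SGD, using a potential that depends on the remaining stepsize sum. The remaining LR area also appears in our laws, which concern stationarity on non-convex objectives.

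### 2.2 Convergence Analysis of Adam

The closest result is Theorem 2 of Xie et al. (2024), which we compare with ours in Sec. 3.3. SDE models of Adam were derived by Malladi et al. (2022) and Compagnoni et al. (2024). Nyström (2026) proves ergodicity of a related diffusion on dissipative objectives. Wang and Ning (2026) study residence near equilibria when the memory factors are coupled to the LR. We are not aware of earlier matching bounds for the Adam SDE.

For discrete Adam, Défossez et al. (2022) obtain logarithmic dependence on $\epsilon$ under bounded gradients. H. Li et al. (2023) and Jin et al. (2026) allow unbounded gradients. In those works the second moment contains the full squared stochastic gradient. In the SDE it tracks only the noise variance, so the discrete results neither imply nor contradict ours.

Our upper bounds combine known tools:

- The energy $\Phi$ goes back to Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021). Xie et al. also use it.
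- The gradient–momentum cross term is classical for damped systems (Haraux and Jendoubi, 1998). We estimate its derivative with a Kantorovich-type inequality (Greub and Rheinboldt, 1959).
- The noise estimate is a continuous analogue of AdaGrad telescoping (Duchi et al., 2011).

### 2.3 Lower Bounds

Building an objective around a prescribed trajectory is a familiar method. Drori and Shamir (2020) use it for SGD, and Goujaud et al. (2023) construct circular trajectories for heavy-ball. Our construction also borrows an idea from Brownian heat engines, which extract work from noise by modulating a harmonic trap (Schmiedl and Seifert, 2008). The high-dimensional limit is a standard fluid-limit argument (Kurtz, 1970).

## 3. Convergence Laws for SGD and Adam

This section introduces the two SDEs and states the upper bounds.

### 3.1 Optimizers and Their SDEs

Let $f:\mathbb R^N\to\mathbb R$ be the objective, $\Sigma(x)$ the gradient-noise covariance, and $\sigma=\Sigma^{1/2}$. The models of Xie et al. (2024) are

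$$
dX_t=-\eta(t)\nabla f(X_t)\,dt+\sqrt{\eta_0}\,\eta(t)\sigma(X_t)\,dW_t \tag{SGD-SDE}
$$

and, with $P_t=\operatorname{Diag}(v_t+\epsilon)^{-1/2}$,

$$
\begin{aligned}
dX_t&=-\eta(t)P_tm_t\,dt,\\
dm_t&=-c_1\eta(t)\big(m_t-\nabla f(X_t)\big)\,dt+c_1'\eta(t)\sigma(X_t)\,dW_t,\\
dv_t&=-c_2\eta(t)\big(v_t-\operatorname{diag}\Sigma(X_t)\big)\,dt.
\end{aligned}\tag{Adam-SDE}
$$

Here $\eta_0,c_1,c_2,\epsilon>0$ and $c_1'\ge0$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

**Assumption 1 ($L$-smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f_{\min}=\inf f$ is finite.

**Assumption 2 (Bounded Coordinate Variance).** The map $\Sigma$ is measurable, and there is $\bar\sigma>0$ with $\Sigma_{ii}(x)\le\bar\sigma$ for all $i$ and $x$.

Initial conditions are deterministic, with $v_0\in[0,\bar\sigma]^N$. The upper bounds hold for every weak solution. Assumption 1 gives the standard inequality

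$$
\|\nabla f\|^2\le2L(f-f_{\min}). \tag{1}
$$

A *schedule* is a function $\eta:[0,T]\to[0,\infty)$ with bounded variation and positive integral. Define

$$
A(t)=\int_t^T\eta,\qquad \Lambda=\eta(0)+\text{(total increase of $\eta$)},\qquad \mathcal G(t)=\mathbb E\int_0^t\eta(s)\|\nabla f(X_s)\|^2ds .
$$

We always have $\Lambda\ge\eta_{\max}:=\sup\eta$. Equality holds for any schedule that rises and then falls, including linear, cosine and warmup-stable-decay schedules. The averaged squared gradient norm of Xie et al. is $\mathcal G(T)/A(0)$.

### 3.2 SGD Convergence Analysis

**Theorem 1 (Exact SGD Law).** *Under Assumptions 1 and 2, with $\Delta=f(X_0)-f_{\min}$, (SGD-SDE) satisfies*

$$
\mathcal G(T)\le\Delta\big(1-e^{-2LA(0)}\big)+\frac{\eta_0LN\bar\sigma}{2}\int_0^T\eta(t)^2\big(1-e^{-2LA(t)}\big)\,dt .
$$

*For every schedule, equality holds when $f(x)=\frac L2\|x\|^2$ and $\Sigma=\bar\sigma I$.*

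Replacing both parentheses by $1$ gives the bound in Theorem 1 of Xie et al., with $\bar\sigma$ in the role of their variance parameter. The refinement is elementary, and it suggests the form of the law for Adam.

### 3.3 Adam Convergence Analysis

Set

$$
b=\sqrt{\bar\sigma+\epsilon},\qquad \kappa=\Big(1+\frac{\bar\sigma}{\epsilon}\Big)^{1/4},\qquad \rho=1-\frac{c_2\bar\sigma}{4c_1(\bar\sigma+\epsilon)},\qquad \nu=\frac{(c_1')^2N\bar\sigma}{2c_1b}.
$$

The energy and the noise budget are

$$
\Phi_t=f(X_t)-f_{\min}+\frac{\langle P_tm_t,m_t\rangle}{2c_1},\qquad
Q(t)=\nu\min\Big\{\kappa^2\int_0^t\eta^2,\ \int_0^t\eta^2+\frac{2\Lambda}{c_2}\Big\}.
$$

Let $\Delta=\Phi_0$, which equals $f(X_0)-f_{\min}$ when $m_0=0$. Note that $Q(t)$ stays bounded as $\epsilon\to0$.

**Proposition 1 (Energy Bound).** *Under Assumptions 1 and 2, if $\rho>0$, then for all $t\le T$,*

$$
\mathbb E\Phi_t+\rho\,\mathbb E\int_0^t\eta\langle P_sm_s,m_s\rangle\,ds\le\Delta+Q(t).
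$$

*In particular, $\mathbb E\int_0^t\eta\|m_s\|^2ds\le b(\Delta+Q(t))/\rho$.*

The gradient bound involves the constants

$$
K=b+\frac L{c_1}\Big(\kappa+\frac1\kappa\Big),\qquad K'=\frac{2L\kappa^2}{c_1}+b\Big(\frac{c_2\bar\sigma}{2c_1\epsilon}\Big)^2,
$$

and the schedule functional

$$
\mathcal L(\Delta,\nu)=\underbrace{\Delta\min\{K,LA(0)\}}_{\text{initial gap}}+\underbrace{\nu\int_0^T\eta(t)^2\min\{K,LA(t)\}\,dt}_{\text{noise}}.
$$

**Theorem 2 (Adam Convergence Law).** *Suppose Assumptions 1 and 2 hold and $\rho>0$. Let $\iota=1$ if $m_0=0$, and $\iota=2$ otherwise. Then (Adam-SDE) satisfies, for all $t\le T$,*

$$
\mathcal G(t)\le\frac K\rho\big(\iota\Delta+Q(t)\big), \tag{2}
$$

$$
\mathcal G(t)\le2\iota b\Delta+\frac{K'}\rho\big(\iota\Delta+Q(t)\big). \tag{3}
$$

*Moreover,*

$$
\mathcal G(T)\le\frac4\rho\,\mathcal L\Big(\Delta+\frac{2\nu\Lambda}{c_2},\ \nu\Big). \tag{4}
$$

**Discussion.** Theorem 2 of Xie et al. assumes $\|\nabla f\|\le\ell$, $\Sigma\preceq\bar\sigma I$ and a non-summable, square-summable schedule. It also needs $c_2<4c_1$. For $m_0=0$, with $\bar\sigma$ as the bound on $v_t$, it reads

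$$
\mathcal G(T)\le2b\Big(\Delta+\frac{\ell M\sqrt N}{c_1\sqrt\epsilon}\Big)+\frac{K_{\rm old}}{1-c_2/(4c_1)}\Big(\Delta+\nu\kappa^2\int_0^T\eta^2\Big),
$$

where $M$ is their momentum bound and

$$
K_{\rm old}=\kappa^4\Big[\frac{2L}{c_1}+\frac{bc_2^2}{2c_1^2}\Big(1+\frac{\bar\sigma^2}{\epsilon^2}\Big)\Big].
$$

We have restored a factor $N$ that is missing from their printed noise term. It is needed in their momentum bound, since $\mathbb E\|m_t\|^2$ is proportional to $N$ when $f\equiv0$ and $\Sigma=\bar\sigma I$.

Since $K'\le K_{\rm old}$ and $\rho>1-c_2/(4c_1)$, inequality (3) implies their bound in every parameter regime. The main gain is in (2) and (4). As $\epsilon\to0$, their coefficients of $\Delta$ and $\int\eta^2$ have orders $\epsilon^{-3}$ and $\epsilon^{-7/2}$, while the entire right-hand side of (2) has order $\epsilon^{-1/4}$.

## 4. Tightness of the Adam Law

This section shows that $\mathcal L$ is also a lower bound. Given a schedule and $\Delta>0$, let $\mathcal R_N$ be the supremum of $\mathcal G(T)$ for (Adam-SDE) over all instances in $\mathbb R^N$ that satisfy Assumptions 1 and 2, with

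$$
m_0=v_0=0,\qquad f(X_0)-f_{\min}\le\Delta .
$$

**Theorem 3 (Adam Lower Bound).** *Let $c_2\le4c_1$.*

*(a) There is an absolute constant $c>0$ such that, for every $N\ge5$, every $c_1'\ge0$ and every schedule with $c_2A(0)\ge32$,*

$$
\mathcal R_N\ge c\,\Delta\min\{K,LA(0)\}.
$$

*(b) For each $\lambda_0\in(0,1]$ there are $c_*,C_*>0$, depending only on $\lambda_0$, with the following property. Fix $\nu>0$ and a schedule, and suppose that*

$$
L\ge\lambda_0c_1b,\qquad c_2A(0)\ge C_*,\qquad \nu\eta_{\max}\le c_2\Delta. \tag{5}
$$

*Then, for all sufficiently large $N$, with $c_1'$ determined by $\nu$ and $N$,*

$$
\mathcal R_N\ge c_*\,\mathcal L(\Delta,\nu).
$$

*In both parts the instances have Lipschitz $\sigma$ and satisfy $\Sigma\preceq\bar\sigma I$.*

The first condition in (5) always holds for some $\lambda_0$, and this $\lambda_0$ can be kept fixed as $\epsilon\to0$. The second says that training lasts longer than a fixed multiple of the memory of $v_t$. The third says that the noise energy injected during one memory length is at most $\Delta$. The total noise $\nu\int\eta^2$ may be arbitrarily larger than $\Delta$.

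**Corollary 1 (Two-Sided Law).** *Suppose that $c_2\le2c_1$, that (5) holds, and that $\nu\Lambda\le c_2\Delta$. Then, for all large $N$,*

$$
c_*\,\mathcal L(\Delta,\nu)\le\mathcal R_N\le24\,\mathcal L(\Delta,\nu).
$$

**Corollary 2 (Tuned Rate).** *Let $c_2\le2c_1$ and $\nu>0$. If $T\ge\nu/(c_2^2\Delta)$, the constant schedule $\eta=\sqrt{\Delta/(\nu T)}$ gives $\mathcal R_N/A(0)\le8K\sqrt{\Delta\nu/T}$. Every schedule satisfying (5) gives, for all large $N$,*

$$
\mathcal R_N/A(0)\ge c_*\min\big\{L\Delta/2,\ K\sqrt{\Delta\nu/T}\big\}.
$$

**Discussion.** Take $LA(0)\ge K$ and $c_1'\to0$ in part (a), and a long constant schedule in part (b). This shows that $\epsilon^{-1/4}$ is optimal in each term of (2). By Corollary 2, tuning the schedule within (5) does not remove it. Part (a) also rules out any rate that is uniform in $\epsilon$: once $K\ge LA(0)$, the averaged squared gradient can be as large as $cL\Delta$.

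**Interpretation of the construction.** Informally, $\sqrt{v_i+\epsilon}$ is the mass of coordinate $i$. A noiseless coordinate is light and can move quickly with little friction. We let it drive a rapidly rotating force on two heavy coordinates. These barely respond, so the gradient stays large while little energy is dissipated. The light coordinate also serves as a clock that modulates a reservoir of noisy coordinates. The modulation converts a fixed fraction of the injected noise into work, which sustains the motion.

## 5. Conclusion

For both SDEs, the worst-case gradient integral is an initial-gap term plus an integral of $\eta^2$, weighted by a saturating function of the remaining LR area. For SGD the weight is exactly $1-e^{-2LA(t)}$. For Adam, under the conditions of Corollary 1, it is $\min\{K,LA(t)\}$ up to constants, and $K$ grows as the fourth root of $\bar\sigma/\epsilon$.

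## Appendix A. Theory Supplement

### A.1 Proofs for the Convergence Laws

In (Adam-SDE), $v_t$ remains in $[0,\bar\sigma]^N$, so

$$
b^{-1}I\preceq P_t\preceq\kappa^2b^{-1}I=\epsilon^{-1/2}I. \tag{6}
$$

In both SDEs the drift has linear growth and the diffusion coefficient is bounded. Doob's and Gronwall's inequalities therefore give finite second moments for the running supremum of the state. The stochastic integrals in this subsection have integrands of linear growth, so they are martingales.

#### A.1.1 Proof of Theorem 1

Let $k(t)=1-e^{-2LA(t)}$, so that $\dot k=-2L\eta(1-k)$ and $k(T)=0$. If $f\in C^2$, the drift of $k(t)(f(X_t)-f_{\min})$ is

$$
-2L\eta(1-k)(f-f_{\min})-k\eta\|\nabla f\|^2+\tfrac12\eta_0k\eta^2\operatorname{Tr}(\nabla^2f\,\Sigma).
$$

By (1) and $\operatorname{Tr}(\nabla^2f\,\Sigma)\le LN\bar\sigma$, this is at most $-\eta\|\nabla f\|^2+\frac12\eta_0LN\bar\sigma k\eta^2$. Integrating and taking expectations gives the bound.

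For general $f$, apply Itô's formula to symmetric mollifications of $f$ along the same process. These are $L$-smooth and converge uniformly together with their gradients. Bound the Hessian term first, and then pass to the limit.

For $f=\frac L2\|x\|^2$ and $\Sigma=\bar\sigma I$, both inequalities used above are equalities. ∎

#### A.1.2 Proof of Proposition 1

Write $d_i=\Sigma_{ii}(X_t)$ and $r_i=\sqrt{v_i+\epsilon}$. Then

$$
\dot P_{ii}=\frac{c_2\eta}{2}\,\frac{v_i-d_i}{v_i+\epsilon}\,P_{ii}. \tag{7}
$$

In Itô's formula for $\Phi$, the terms containing $\nabla f$ cancel. The remaining drift is

$$
-\eta\sum_i\Big(1-\frac{c_2}{4c_1}\frac{v_i-d_i}{v_i+\epsilon}\Big)P_{ii}m_i^2+\frac{(c_1')^2}{2c_1}\eta^2\sum_i\frac{d_i}{r_i}.
$$

Each parenthesis is at least $\rho$. It remains to bound the integral of the last term by $Q(t)$.

The first entry of the minimum in $Q$ follows from $d_i/r_i\le\kappa^2\bar\sigma/b$. For the second, the equation for $v_i$ gives

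$$
\eta\frac{d_i}{r_i}=\eta\frac{v_i}{r_i}+\frac2{c_2}\dot r_i\le\eta\frac{\bar\sigma}{b}+\frac2{c_2}\dot r_i .
$$

Since $0\le b-r_i\le b-\sqrt\epsilon\le\bar\sigma/b$, integration by parts yields

$$
\int_0^t\eta\,dr_i=-\eta(t)\big(b-r_i(t)\big)+\eta(0)\big(b-r_i(0)\big)+\int_0^t(b-r_i)\,d\eta\le\frac{\bar\sigma\Lambda}{b}.
$$

Thus $\int_0^t\eta^2d_i/r_i\le(\bar\sigma/b)\big(\int_0^t\eta^2+2\Lambda/c_2\big)$. Summing over $i$ proves the first claim. The momentum bound follows from (6). ∎

#### A.1.3 Proof of Theorem 2

Let $g_t=\nabla f(X_t)$ and $D=\mathbb E\int_0^t\eta\langle Pm,m\rangle$. Since $\rho\le1$, Proposition 1 gives

$$
D+\mathbb E\Phi_t\le(\Delta+Q(t))/\rho. \tag{8}
$$

The path $g$ is absolutely continuous, with $\|\dot g\|\le L\eta\|Pm\|$.

*Proof of (2).* The product rule for $\langle g,m\rangle$ gives

$$
\mathcal G(t)=\mathbb E\int_0^t\eta\langle g,m\rangle-\frac1{c_1}\mathbb E\int_0^t\langle\dot g,m\rangle+\frac1{c_1}\mathbb E\big[\langle g,m\rangle\big]_0^t. \tag{9}
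$$

The first term is at most $\frac12\mathcal G(t)+\frac b2D$.

For the second term, (6) gives $(P-b^{-1}I)(\kappa^2b^{-1}I-P)\succeq0$. Therefore

$$
\frac{2\kappa}{b}\|Pm\|\,\|m\|\le\|Pm\|^2+\frac{\kappa^2}{b^2}\|m\|^2\le\frac{1+\kappa^2}{b}\langle Pm,m\rangle .
$$

The second term of (9) is thus at most $\frac{L}{2c_1}(\kappa+\kappa^{-1})D$.

For the boundary term, (1), (6) and the AM–GM inequality give $|\langle g,m\rangle|\le\sqrt{Lc_1b}\,\Phi$. The contribution at time $0$ vanishes if $m_0=0$.

Since $2\sqrt{Lb/c_1}\le K$, these estimates combine to

$$
\mathcal G(t)\le K\big(D+\mathbb E\Phi_t+(\iota-1)\Delta\big).
$$

Now apply (8).

*Proof of (3).* We use the second Lyapunov function of Xie et al.,

$$
\Theta=f(X)-f_{\min}-c_1^{-1}\langle g,Pm\rangle .
$$

Put $a_1=L/(c_1\sqrt\epsilon)$ and $a_2=c_2\bar\sigma/(2c_1\epsilon)$. By (6), (7) and Young's inequality, the drift of $\Theta$ satisfies

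$$
-\eta\langle g,Pg\rangle-\frac{\langle\dot g,Pm\rangle+\langle g,\dot Pm\rangle}{c_1}\le-\frac\eta2\langle g,Pg\rangle+\Big(a_1+\frac{a_2^2}2\Big)\eta\langle Pm,m\rangle .
$$

We also have

$$
\frac{|\langle g,Pm\rangle|}{c_1}\le\frac{\|g\|^2}{2L}+\frac{L\|Pm\|^2}{2c_1^2}\le f-f_{\min}+a_1\Phi .
$$

Hence $\Theta_t\ge-a_1\Phi_t$ and $\Theta_0\le\iota\Delta+(\iota-1)a_1\Delta$. Integration gives

$$
\frac{\mathcal G(t)}{2b}\le\iota\Delta+\Big(a_1+\frac{a_2^2}2\Big)\big(D+\mathbb E\Phi_t+(\iota-1)\Delta\big).
$$

Since $K'=b(2a_1+a_2^2)$, inequality (8) proves (3).

*Proof of (4).* Let $\Delta'=\Delta+2\nu\Lambda/c_2$ and $t_*=\inf\{t:LA(t)\le K\}$. Then $LA(\max\{s,t_*\})=\min\{K,LA(s)\}$ for all $s$. By (1), Proposition 1 and Fubini's theorem,

$$
\mathcal G(T)-\mathcal G(t_*)\le2L\int_{t_*}^T\eta(t)\Big(\Delta'+\nu\int_0^t\eta^2\Big)dt=2\mathcal L(\Delta',\nu).
$$

If $t_*>0$, then (2) gives $\mathcal G(t_*)\le2\mathcal L(\Delta',\nu)/\rho$. Otherwise $\mathcal G(t_*)=0$. Adding the two bounds proves (4). ∎

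### A.2 Proofs for the Lower Bounds

We prove Theorem 3(b) first, and obtain part (a) by deleting the reservoir.

The letter $C$ denotes absolute constants. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $\lambda_0$. The constants $\alpha,\omega_0,\delta,C_1,R,\theta,\omega_*$ are chosen in this order, and each depends only on $\lambda_0$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(a)=1-\zeta(a-2)$ and $u_+=\max\{u,0\}$.

#### A.2.1 Normal Form

Let $\operatorname{Rot}(\phi)$ be the planar rotation by $\phi$, and define

$$
J(\phi)=\begin{pmatrix}0&\operatorname{Rot}(\phi)\\ \operatorname{Rot}(-\phi)&0\end{pmatrix},\qquad \Pi(\phi)=\frac{I+J(\phi)}2 .
$$

The matrix $J$ is symmetric and $J^2=I$. Hence $\Pi$ is a rank-two orthogonal projection on $\mathbb R^4$ whose diagonal entries all equal $1/2$. Direct multiplication gives

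$$
\operatorname{Tr}\big(J(\phi)\Pi(\phi')\big)=2\cos(\phi-\phi'). \tag{10}
$$

We take $\Sigma$ block diagonal, with the following blocks:

- a noiseless *clock* $x\in\mathbb R$;
- a block $(y',y'')\in\mathbb R^2\times\mathbb R^2$ with covariance $\bar\sigma\Pi(0)$;
- a *reservoir* $z=(z_1,\dots,z_n)\in(\mathbb R^4)^n$, where each $z_j$ has covariance $\bar\sigma\Pi(\varphi(x))$ for a Lipschitz function $\varphi$.

Any other coordinates are noiseless and do not enter $f$. The objective depends on $(y',y'')$ only through $y=(y'-y'')/\sqrt2$. This difference receives no noise.

The diagonal of $\Sigma$ is constant, so $v_t$ is deterministic. It equals $0$ on the clock and $\frac{\bar\sigma}2(1-e^{-c_2\int_0^t\eta})$ on the four-dimensional blocks. The equation for $(X,m)$ then has Lipschitz coefficients and a unique strong solution.

Let $C_1\ge16$ and $C_*=2C_1$, and put

$$
b_1=\sqrt{\bar\sigma/2+\epsilon},\qquad \beta=\frac{c_2}{c_1}\le4,\qquad \mu=\frac{\sqrt\epsilon}{b_1}\le1,\qquad \lambda=\frac{L}{c_1b_1}\ge\lambda_0,\qquad u_0=\frac{C_1}\beta .
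$$

We use the time $u=c_1\int_0^t\eta-u_0$. It ranges over $[-u_0,U]$, where $U\ge u_0\ge4$ by (5). The process is frozen wherever $\eta=0$, so this deterministic time change loses nothing.

Multiply positions by $\sqrt{c_1b_1}$ and set $p=-m/\sqrt{c_1b_1}$. In law, the dynamics become

$$
\begin{aligned}
\mu\dot x&=p_x,& \dot p_x&=-p_x-\partial_xf,\\
M\dot y&=p_y,& \dot p_y&=-p_y-\nabla_yf,\\
M\dot z_j&=p_j,& dp_j&=-(p_j+\nabla_{z_j}f)\,du+\sqrt{\tfrac{2b}{b_1N}q(u)}\;\Pi(\varphi(x))\,dW_j,
\end{aligned}\tag{11}
$$

where

$$
M(u)^2=1-(1-\mu^2)e^{-\beta(u+u_0)},\qquad q(u)=\nu\eta(t)/c_1\le\beta\Delta .
$$

In these variables $f$ must be $\lambda$-smooth, and $\mathcal G(T)=b_1\mathbb E\int_{-u_0}^U\|\nabla f\|^2du$.

The mass $M$ is nondecreasing. For $u\ge0$ it lies in $[\frac12,1]$, and its first three derivatives are bounded by $C$. From $(1-e^{-a})^{-1/2}\le1+a^{-1/2}$ we obtain

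$$
\int_{-u_0}^uM^{-1}\le2(u+u_0)\qquad(u\ge0). \tag{12}
$$

Extend $q$ by zero beyond $U$. Let $\Gamma$ be the measure on $[0,U]$ with density $q$ and an additional atom of mass $\Delta$ at $0$. Define

$$
\mathcal I=\int\min\big\{1+\lambda/\sqrt\mu,\ \lambda(U-r)\big\}\,\Gamma(dr).
$$

We have $K\le3b_1(1+\lambda/\sqrt\mu)$, $LA(t)=b_1\lambda(U-u)$ and $\nu\eta^2dt=q\,du$. Also $U+u_0\le2U$ and $\int_{-u_0}^0q\le C_1\Delta$. Hence

$$
\mathcal L(\Delta,\nu)\le6(1+C_1)\,b_1\mathcal I. \tag{13}
$$

**Proposition 2 (Normalized Lower Bound).** *Let $\Delta>0$, and let $q$ be measurable with $0\le q\le\beta\Delta$. Replace the scalar noise coefficient in (11) by $\sqrt{\varsigma q/n}$. For each $n$ there are a $\lambda$-smooth $f$, a Lipschitz $\varphi$ and a starting point with $f-f_{\min}\le C_3\Delta$, such that the solution started at rest satisfies*

$$
\liminf_{n\to\infty,\ \varsigma\to1}\ \mathbb E\int_{-u_0}^U\|\nabla f\|^2du\gtrsim\mathcal I .
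$$

*The constant $C_3$ depends only on $\lambda_0$.*

The proof uses two lemmas.

#### A.2.2 Extracting Work from the Reservoir

Let $k=\lambda_0/2$, and let $h$ solve $\ddot h+\dot h+kh=0$ with $h(0)=0$ and $\dot h(0)=1$. The matrix

$$
\mathcal A_0=\begin{pmatrix}0&I\\-kI&-I\end{pmatrix}\in\mathbb R^{8\times8}
$$

has eigenvalues with negative real parts. So $\|e^{a\mathcal A_0}\|\lesssim e^{-2\alpha a}$ for some $\alpha\in(0,1]$ and all $a\ge0$. The upper right block of $e^{a\mathcal A_0}$ is $h(a)I$.

By dominated convergence, we can choose $\omega_0\in(0,1]$ such that

$$
e_1:=\omega_0\int_0^\infty h(a)^2\cos(\omega_0a)\,da>0 .
$$

For $\delta>0$, define

$$
B(u)=\zeta(u)J(\omega_0u+\pi/2),\qquad \mathcal A(u)=\begin{pmatrix}0&M^{-1}I\\-kI-\delta B&-I\end{pmatrix}.
$$

Let $S$, with $4\times4$ blocks $S_{zz},S_{zp},S_{pz},S_{pp}$, solve

$$
\dot S=\mathcal AS+S\mathcal A^\top+q\operatorname{Diag}\big(0,\Pi(\omega_0u_+)\big),\qquad S(-u_0)=0. \tag{14}
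$$

The work extracted up to time $u$ is

$$
w(u)=-\frac\delta2\int_{-u_0}^u\operatorname{Tr}(\dot BS_{zz}).
$$

**Lemma 1 (Positive Efficiency).** *Fix $\delta$ sufficiently small in terms of $\lambda_0$. Then fix $C_1$ so large that $M^{-1}-1\le\delta$ on $[0,\infty)$. The function $w$ is $C^2$, vanishes for $u\le0$, and satisfies, for $u\ge0$,*

$$
\operatorname{Tr}S+|\dot w|+|\ddot w|\lesssim\int_{[0,u]}e^{-\alpha(u-r)}\Gamma(dr),\qquad w(u)\ge\frac{\delta e_1}2\int_0^uq-O(\Delta).
$$

*Proof.* On $[-u_0,0]$ we have $B=0$ and $\dot M\ge0$. Thus (14) gives

$$
\frac{d}{du}\Big(\frac k2\operatorname{Tr}S_{zz}+\frac{\operatorname{Tr}S_{pp}}{2M}\Big)\le\frac qM .
$$

By (12), $\int_{-u_0}^0q/M\le2C_1\Delta$, so $\operatorname{Tr}S(0)\lesssim\Delta$.

On $[0,\infty)$ we have $\|\mathcal A-\mathcal A_0\|\le\delta$. Let $\Psi(u,r)$ be the propagator of $\mathcal A$. For small $\delta$, Duhamel's formula and Gronwall's inequality give, for $0\le r\le u$,

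$$
\|\Psi(u,r)\|\lesssim e^{-\alpha(u-r)},\qquad \|\Psi(u,r)-e^{(u-r)\mathcal A_0}\|\lesssim\delta e^{-\alpha(u-r)}. \tag{15}
$$

The constants in (15) do not depend on $\delta$ or $C_1$. The solution of (14) is

$$
S(u)=\Psi(u,0)S(0)\Psi(u,0)^\top+\int_0^uq(r)\,\Psi(u,r)\operatorname{Diag}\big(0,\Pi(\omega_0r)\big)\Psi(u,r)^\top dr .
$$

This proves the bound on $\operatorname{Tr}S$. The regularity of $w$ and the bounds on $\dot w,\ddot w$ follow from $\dot S_{zz}=(S_{zp}+S_{pz})/M$.

Now insert the formula for $S$ into $w$. The initial term and the times $r\le1$ contribute $O(\Delta)$. For $u\ge r\ge1$, identity (10) gives

$$
\operatorname{Tr}\big(\dot B(u)\Pi(\omega_0r)\big)=-2\omega_0\cos\big(\omega_0(u-r)\big).
$$

By (15), the coefficient of $q(r)\,dr$ in $w(u)$ is therefore

$$
\delta\omega_0\int_0^{u-r}h(a)^2\cos(\omega_0a)\,da+O(\delta^2)\ \ge\ \frac{\delta e_1}2-O\big(e^{-\alpha(u-r)}\big)
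$$

for small $\delta$. Integrate over $r$ and use $q\le4\Delta$. ∎

#### A.2.3 A Smooth Energy Envelope

Let $\gamma=\alpha\sqrt\mu\le1$, and define

$$
\psi(a)=\exp\big(a-(1+\gamma)a\zeta(a)\big),\qquad \mathcal E(u)=\int\psi(u-r)\,\Gamma(dr).
$$

**Lemma 2 (Envelope).** *The function $\mathcal E$ is smooth and positive. It decays exponentially at $+\infty$ and equals $\mathcal E(0)e^u$ for $u\le0$. In addition:*

1. *$|\mathcal E^{(j)}|\le C\mathcal E$ for $j\le4$.*
2. *There is $R\lesssim1$ such that $\operatorname{Tr}S+|\dot w|+|\ddot w|\le R\mathcal E$ on $[0,\infty)$.*
3. *$\mathcal E(u)+\sqrt\mu\int_{-\infty}^u\mathcal E\lesssim\Delta+\int_0^{u_+}q$.*
4. *$\int_1^U\mathcal E\ge C^{-1}\int\min\{\mu^{-1/2},U-r\}\,\Gamma(dr)$.*

*Proof.* We have $\psi(a)=e^a$ for $a\le0$, and $e^{-\gamma a}\le\psi(a)\le e^2e^{-\gamma a}$ for $a\ge0$. The first four derivatives of $\log\psi$ are bounded by $C$. This gives the opening claims and item 1. Item 2 follows from Lemma 1 and $\gamma\le\alpha$.

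For item 3, note that $\sup\psi+\sqrt\mu\int\psi\lesssim1$. So the part of $\Gamma$ on $[0,u_+]$ contributes $O(\Delta+\int_0^{u_+}q)$. The rest contributes at most $2\int_u^\infty e^{u-r}\,4\Delta\,dr=8\Delta$.

For item 4, use $U\ge4$ to obtain, for every $r\in[0,U]$,

$$
\int_{\max\{1,r\}}^Ue^{-\gamma(u-r)}du\ge C^{-1}\min\{\gamma^{-1},U-r\}.
$$

Integrate against $\Gamma$ and use $\gamma^{-1}\ge\mu^{-1/2}$. ∎

#### A.2.4 Proof of Proposition 2

Let $\lambda'=\lambda/C_2$, where $C_2\ge1$ is an absolute constant fixed in Step 3. Define $\omega>0$ by $\omega^2=\lambda'/\sqrt\mu$. We distinguish two cases according to a threshold $\omega_*\ge1$.

**Case 1: $\omega\ge\omega_*$.** In this case $\mu\le\sqrt\mu\le\lambda'$.

*Step 1: the prescribed path.* Identify $\mathbb R^2$ with $\mathbb C$. For a small $\theta>0$ and all $u\ge-u_0$, define

$$
\ell=\sqrt{\theta\mathcal E/\lambda'},\qquad s=\omega\ell\,\big(1-e^{-2(u+u_0)}\big),\qquad \bar x(u)=\int_{-u_0}^us,
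$$

$$
\bar y=\sqrt\mu\,\zeta\,\ell\,e^{\mathrm i\omega u},\qquad \bar p=M\dot{\bar y},\qquad g=-\dot{\bar p}-\bar p .
$$

Thus $g$ is the gradient that makes $y$ follow $\bar y$. The functions $\bar y,\bar p,g$ vanish for $u\le0$. For $u\ge0$, Lemma 2(1) and $\sqrt\mu\,\omega^2=\lambda'$ give

$$
\begin{gathered}
\tfrac12\omega\ell\le s\le\omega\ell,\qquad |\dot s|+|\ddot s|\le Cs,\\
\|\bar y^{(j)}\|\le C\sqrt\mu\,\omega^j\ell\quad(j\le4),\qquad \|g^{(j)}\|\le C\lambda'\omega^j\ell\quad(j\le2).
\end{gathered}\tag{16}
$$

For $u\ge1$ we have $\|g-M\omega^2\bar y\|\le C\omega\sqrt\mu\,\ell$. So $\|g\|\ge\lambda'\ell/4$ once $\omega_*$ is large. Since $\lambda/\sqrt\mu\ge1$, Lemma 2(4) yields

$$
\int_1^U\|g\|^2\ge\frac{\theta\lambda'}{16}\int_1^U\mathcal E\gtrsim\mathcal I. \tag{17}
$$

*Step 2: the objective.* Define

$$
\begin{aligned}
F^y(u,y)&=\chi\big(\|y\|^2/\ell^2\big)\,\langle g,y\rangle,\\
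F^z(u,z)&=w+\frac\delta2\,\chi\Big(\frac{\|z\|^2}{R\mathcal E}\Big)\sum_j\langle z_j,Bz_j\rangle,\\
V(u)&=-\int_{-u_0}^u\big[\langle\dot g,\bar y\rangle+\mu s(\dot s+s)\big].
\end{aligned}
$$

The function $\bar x$ increases strictly from $0$ to a finite limit $x_\infty$. Let $\tau$ be its inverse. For $0\le x<x_\infty$, put

$$
f(x,y,z)=\frac k2\|z\|^2+F(x,y,z),\qquad F=(F^y+F^z+V)\big|_{u=\tau(x)}.
$$

For $x\ge x_\infty$, set $F=w(\infty)+V(\infty)$. These limits are finite, because $\dot w$ and $\dot V$ are bounded by multiples of $\mathcal E$.

On $[-u_0,0]$, the speed $s$ is a linear combination of $e^{u/2}$ and $e^{-3u/2}$, so $\ddot s+\dot s=\frac34s$. For $0\le x\le\bar x(0)$, the function $F$ therefore depends only on $x$, and

$$
\partial_xF=-\mu(\dot s+s),\qquad \partial_x^2F=-\tfrac34\mu .
$$

This is a concave parabola with value $0$ and negative slope at $x=0$. Continue it to the left up to its vertex, and by a constant beyond the vertex.

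Let $\varphi(x)=\omega_0\tau(x)$ on $[\bar x(0),\bar x(U)]$, extended by constants on both sides. The starting point is the origin, where $f=0$.

*Step 3: smoothness.* For $x\le\bar x(0)$, the Hessian of $f$ has norm at most $\max\{k,\mu\}\le\lambda$.

For $\bar x(0)\le x<x_\infty$, we use

$$
\partial_x=s^{-1}\partial_u,\qquad \partial_x^2=s^{-2}\partial_u^2-\dot s\,s^{-3}\partial_u .
$$

The term $F^y$ is supported on $\|y\|\le\sqrt3\,\ell$. By (16) and $\mu\le\lambda'$,

$$
\|\partial_u^i\nabla_y^jF^y\|\le C\lambda'\omega^i\ell^{2-j}\quad(i+j\le2),\qquad |\dot V|+|\ddot V|\le C\lambda'\omega^2\ell^2 .
$$

Hence the Hessian of $F^y+V$ in $(x,y)$ has norm at most $C\lambda'$. Choose $C_2$ so that this is at most $\lambda/4$.

The cutoff in $F^z$ is supported on $\|z\|^2\le3R\mathcal E$. Lemma 2 gives, uniformly in $n$,

$$
\|\nabla_z^2F^z\|\le C\delta,\qquad \|\nabla_zF^z\|+\|\partial_u\nabla_zF^z\|\lesssim\sqrt{\mathcal E},\qquad |\partial_uF^z|+|\partial_u^2F^z|\lesssim\mathcal E .
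$$

We have $\mathcal E/s^2\le4\lambda/(\theta\omega^2)$ and $\sqrt\lambda\le\lambda/\sqrt{\lambda_0}$. So the Hessian of $F^z$ in $(x,z)$ has norm at most

$$
C\delta+\lambda\cdot O\Big(\frac1{\sqrt\theta\,\omega}+\frac1{\theta\omega^2}\Big).
$$

We require $C\delta\le\lambda_0/8$ and $\delta\le k$. After $\theta$ is fixed in Step 4, we take $\omega_*$ so large that the second term is at most $\lambda/8$. Since $k\le\lambda/2$, the Hessian of $f$ then has norm at most $\lambda$.

As $x\uparrow x_\infty$, the same estimates bound $\|\nabla F\|$ by a multiple of $\sqrt{\mathcal E}$, which tends to $0$. Also $F\to w(\infty)+V(\infty)$. Both limits are uniform in $(y,z)$. Thus $f$ is $C^1$ on the whole space, and its gradient is $\lambda$-Lipschitz.

*Step 4: the initial gap.* Integration by parts, with $g=-\dot{\bar p}-\bar p$ and $\dot{\bar y}=\bar p/M$, gives

$$
V(u)=-\langle g,\bar y\rangle-\frac{\|\bar p\|^2}{2M}-\frac{\mu s^2}2-\int_{-u_0}^u\Big[\Big(\frac1M+\frac{\dot M}{2M^2}\Big)\|\bar p\|^2+\mu s^2\Big].
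$$

Each of $|\langle g,\bar y\rangle|$, $\|\bar p\|^2$ and $\mu s^2$ is at most $C\mu\omega^2\ell^2=C\theta\sqrt\mu\,\mathcal E$. Moreover $F^y\ge-C\theta\mathcal E$. Since $\delta\le k$, we also have $\frac k2\|z\|^2+F^z\ge w$. For $u=\tau(x)$, it follows that

$$
f\ge w(u)-C\theta\Big(\mathcal E(u)+\sqrt\mu\int_{-\infty}^u\mathcal E\Big).
$$

By Lemma 1 and Lemma 2(3), the right-hand side is at least

$$
\Big(\frac{\delta e_1}2-O(\theta)\Big)\int_0^{u_+}q-O(\Delta).
$$

The constants here do not involve $\omega$. Fix $\theta\le1$ so that the parenthesis is nonnegative. Then $f\ge-O(\Delta)$ for $0\le x<x_\infty$. The bound extends to $x\ge x_\infty$ by taking the limit, and $f\ge0$ for $x<0$. The initial gap is therefore at most $C_3\Delta$.

*Step 5: the process follows the path.* Let

$$
\hat S=\sum_j\binom{z_j}{p_j}\binom{z_j}{p_j}^{\!\top},\qquad Y=(x,p_x,y,p_y,\hat S).
$$

The objective depends on $z$ only through $\hat S_{zz}$. Consequently $\nabla_{z_j}f=H(x,\hat S_{zz})z_j$ for a symmetric matrix function $H$ that does not depend on $j$ or $n$. Itô's formula gives a closed equation

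$$
dY=\mathsf b(u,Y)\,du+(\varsigma-1)\,\mathsf e(u,Y)\,du+d\mathcal M .
$$

Its terms have the following properties.

- The drift $\mathsf b$ does not depend on $n$. It is locally Lipschitz on $\{x<x_\infty\}$, uniformly in $u$.
- The $\hat S$-component of $\mathsf b$ is the right-hand side of (14), with $H$ in place of $kI+\delta B$ and $\varphi(x)$ in place of $\omega_0u_+$.
- The function $\mathsf e$ is bounded.
- The martingale $\mathcal M$ has quadratic variation rate at most $C\varsigma q\operatorname{Tr}\hat S/n$.

We check that $\bar Y=(\bar x,\mu s,\bar y,\bar p,S)$ solves $\dot Y=\mathsf b(u,Y)$ on $[-u_0,U]$. It starts at $0$. For $u\ge0$ we have $\|\bar y\|\le\ell$ and $\operatorname{Tr}S_{zz}\le R\mathcal E$, so both cutoffs equal $1$ near the path. For $u\le0$, the terms they multiply vanish. Along the path, therefore, $H=kI+\delta B$ and $\nabla_yf=g$. Finally,

$$
s\,\partial_xf=\langle\dot g,\bar y\rangle+\Big(\dot w+\frac\delta2\operatorname{Tr}(\dot BS_{zz})\Big)+\dot V=-\mu s(\dot s+s),
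$$

which is the clock equation.

Stop $Y$ when it leaves a small fixed tube around $\bar Y$. By Doob's inequality, the supremum of the stopped martingale tends to zero in $L^2$ as $n\to\infty$. By Gronwall's inequality, the stopped error tends to zero in probability when also $\varsigma\to1$. The probability of leaving the tube therefore tends to zero, and $\sup_{u\le U}\|Y-\bar Y\|\to0$ in probability.

Hence $\nabla_yf\to g$ uniformly in probability. Fatou's lemma and (17) finish Case 1.

**Case 2: $\omega<\omega_*$.** Now $\lambda/\sqrt\mu\lesssim1$. Using $q\le4\Delta$ and $\lambda\ge\lambda_0$ on the last unit of time, we get

$$
\mathcal I\lesssim\Delta\min\{1,\lambda U\}+\int_0^{U-1}q. \tag{18}
$$

Take $\varphi=0$ and

$$
f=\frac{\lambda_1}2\|y\|^2+\frac k2\|z\|^2,\qquad \lambda_1=\min\Big\{\lambda,\frac1{8U}\Big\}.
$$

Start at $z=0$ and at a point $y_0$ with $\lambda_1\|y_0\|^2=2\Delta$.

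The energy $\frac{\lambda_1}2\|y\|^2+\frac1{2M}\|p_y\|^2$ is nonincreasing, so $\|y\|\le\|y_0\|$. The equation for $p_y$ then gives $\|p_y\|\le\lambda_1\|y_0\|$. By (12), $\|y-y_0\|\le4U\lambda_1\|y_0\|\le\|y_0\|/2$. Therefore

$$
\int_0^U\|\nabla_yf\|^2\ge\frac{\lambda_1U\Delta}2\ge\frac{\Delta}{16}\min\{1,\lambda U\}.
$$

The reservoir is now linear, and (15) also holds for its propagator, which has $B=0$. In the Frobenius norm, for $r\ge0$ and small $\delta$,

$$
\int_r^{r+1}\|\Psi_{zp}(u,r)\Pi(0)\|_F^2\,du=2\int_0^1h^2+O(\delta)\gtrsim1 .
$$

The Itô isometry gives $\mathbb E\int_0^U\|\nabla_zf\|^2\gtrsim\varsigma\int_0^{U-1}q$. Together with (18), this finishes Case 2. ∎

#### A.2.5 Proof of Theorem 3

For part (b), let $\vartheta=1/\max\{C_3,4\}$ and $n=\lfloor\vartheta b_1N/(2b)\rfloor$. Then $4n+5\le N$ for large $N$. The noise coefficient in (11) equals $\sqrt{\varsigma\vartheta q/n}$, where

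$$
\varsigma=\frac{2bn}{\vartheta b_1N}\to1 .
$$

Apply Proposition 2 to the pair $(\vartheta\Delta,\vartheta q)$. The initial gap is at most $\Delta$, and $\mathcal I$ is multiplied by $\vartheta$. Inequality (13) gives the claim.

For part (a), delete the reservoir: take $n=0$, $q=0$, $S=0$ and $F^z=w=0$, with $\alpha=\theta=1$ and $C_1=16$. Five coordinates remain. The variables $(x,p_x,y,p_y)$ receive no noise for any value of $c_1'$, so in Case 1 they follow the prescribed path exactly. The parameter $\lambda_0$ entered only through the reservoir and $q$, so all constants are now absolute. After the same rescaling of $\Delta$, inequality (13) with $\nu=0$ gives $\mathcal R_N\ge c\,\mathcal L(\Delta,0)$. ∎

#### A.2.6 Proofs of the Corollaries

If $c_2\le2c_1$, then $\rho\ge1/2$. Corollary 1 follows from Theorem 3(b) and (4), since $\Delta+2\nu\Lambda/c_2\le3\Delta$.

For the constant schedule in Corollary 2, we have $Q(T)\le3\Delta$ and $A(0)=\sqrt{\Delta T/\nu}$. So (2) gives the upper bound.

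For the lower bound, write $A=A(0)$. If $LA\le2K$, then $\mathcal L/A\ge L\Delta/2$. Otherwise the weight in $\mathcal L$ equals $K$ on the initial interval that carries half of the LR area. On that interval, the Cauchy–Schwarz inequality gives $\int\eta^2\ge A^2/(4T)$. Hence

$$
\frac{\mathcal L}{A}\ge K\Big(\frac\Delta A+\frac{\nu A}{4T}\Big)\ge K\sqrt{\frac{\Delta\nu}T}.
$$

Now apply Theorem 3(b). ∎

## Appendix B. Limitations and Scope

The results concern the two SDEs. We make no claim about discrete Adam, and we do not address the escape theorems of Xie et al. The hard objectives depend on the schedule and are not meant to resemble language-model losses.

The noise lower bound needs large $N$, and we do not quantify the threshold. Its constants depend on $\lambda_0$. Some such dependence is necessary, because (3) improves on (2) when $K'\ll K$. We do not determine the sharp noise coefficient as $L/(c_1b)\to0$, nor the sharp dependence on $\rho$ as $\rho\to0$.
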